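\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mse}{mse}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\boldsymbol{\beta}}
\def\S{\mathcal{S}}\def\O{\mathcal{O}}
\def\I{\mathbf{I}}\def\W{\mathbf{W}}\def\U{\mathbf{U}}\def\M{\mathbf{M}}
\def\G{\mathbf{G}}\def\Y{\mathbf{Y}}\def\B{\mathbf{B}}\def\T{\mathbf{T}}
\def\Rb{\mathbf{R}}\def\Lb{\mathbf{L}}\def\Z{\mathbf{Z}}
\def\a{\mathbf{a}}\def\e{\mathbf{e}}\def\g{\mathbf{g}}\def\p{\mathbf{p}}
\def\u{\mathbf{u}}\def\v{\mathbf{v}}\def\w{\mathbf{w}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}
\def\one{\mathbf{1}}

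\title{\textbf{The Approximation Threshold of Bayesian Graph Signal Sampling at Every SNR and Oversampling Ratio}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the choice of $m$ nodes from which to estimate a random graph signal of bandwidth $k\le m$ with small mean-square error (MSE). The known guarantees for greedy and randomized-greedy sampling decay at least as fast as $1/\rho$, where $\rho$ is the largest signal-to-noise ratio of a node. We determine the best guarantee attainable in polynomial time as a function of both $\rho$ and the oversampling ratio $b=m/k$. It is the root $\theta\in(0,1)$ of the Marchenko--Pastur equation $\theta+\rho\theta/(1+b\rho\theta)=1$. This root is of order $1/\sqrt{\rho}$ at critical sampling and exceeds $1-1/b$ at every SNR. We first give an algorithm whose expected MSE reduction is at least $(1-\epsilon)(1-1/m)\theta$ times the optimum. For fixed $\rho$ and $\epsilon$ it uses $\tilde O(Nk^2)$ operations on a graph with $N$ nodes, which is the cost of randomized-greedy sampling up to logarithms. We then prove that, for every $\rho>0$ and $b\ge1$, no constant larger than $\theta$ is attainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with white noise. For the MSE itself the threshold is $1/\theta$.

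\medskip\noindent\textbf{Keywords:} graph signal processing, sampling, Bayesian A-optimal design, hardness of approximation, Marchenko--Pastur law
\end{abstract}

\section{Introduction}\label{sec:intro}
Measurements on a network are often costly, and only a few nodes can be observed. Graph signal processing \cite{shuman} makes inference from such observations possible by modeling the signal as a combination of a small number $k$ of eigenvectors of a matrix attached to the graph. When the covariance $\W$ of the $k$ coefficients is known, every set $\S$ of observed nodes has a well-defined error $\mse(\S)$. The sampling problem asks for the set $\O$ of at most $m$ nodes that minimizes it.

Hashemi, Shafipour, Vikalo and Mateos \cite{hashemi} studied this problem for $m\ge k$, with an arbitrary prior covariance and node-dependent noise. Their randomized-greedy algorithm takes $O(Nk^2\log(1/\epsilon))$ operations on a graph with $N$ nodes. Their main result \cite[Theorem 2]{hashemi} is the bound
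\begin{equation}\label{eq:old}
\E[\mse(\S)]\le\alpha_0\mse(\O)+(1-\alpha_0)\Tr(\W),\qquad \alpha_0=1-e^{-1/c}-\epsilon^{\beta}/c .
\end{equation}
Here $\beta\ge1$, and $c\ge1$ bounds the element-wise curvature of the objective. Their bound on $c$ grows with the cube of the signal-to-noise ratio (SNR), so the resulting factor is close to zero when the measurements are accurate. This paper finds the best factor that can replace $\alpha_0$, given the SNR and the ratio $m/k$.

\subsection{Related work}
Greedy sampling of graph signals was analyzed in \cite{chamon1}, and the subsampling idea used in \cite{hashemi} comes from \cite{mirza}. These analyses belong to the theory of weakly submodular maximization, in which a submodularity ratio $\gamma$ yields the factor $1-e^{-\gamma}$ \cite{das}. Bounds of this type for Bayesian A-optimal design appear in \cite{bian,chamon2,harshaw}. The bound of Harshaw et al.\ \cite{harshaw} has the form $\gamma\ge1/(1+\bar\rho)$, where $\bar\rho$ is an upper bound on the largest nodal SNR $\rho$. It therefore gives at most
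\begin{equation}\label{eq:greedy}
1-e^{-1/(1+\rho)} .
\end{equation}
The same paper shows that $1-e^{-\gamma}$ cannot be improved using only value queries to a general weakly submodular function. Increasing sample sizes are studied in \cite{hvd}, and the ratio between the greedy and optimal risks is studied in \cite{mussmann}.

A second line of work rounds a convex relaxation. Nikolov, Singh and Tantipongpipat \cite{nst} introduced proportional volume sampling for A-optimal design without a prior, and Lau and Zhou \cite{lau} gave local search algorithms. Tantipongpipat \cite{tanti} and Derezi\'nski, Liang and Mahoney \cite{dlm} treated the regularized and Bayesian problems. They obtain a $(1+\epsilon)$-approximation of the MSE when $m=\Omega(d/\epsilon+\epsilon^{-2}\log(1/\epsilon))$, where $d$ is the dimension in \cite{tanti} and an effective dimension in \cite{dlm}. These guarantees require $m$ to be several times $d$. They are the closest precedents for our algorithm, whose rounding distribution is a fixed-size version of theirs.

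On the negative side, sparse regression is hard to approximate \cite{fkt}, as is A-optimal design under partition constraints \cite{bansal}. We know of no lower bound that matches an algorithm at a prescribed finite SNR and a prescribed ratio $m/k$.

\subsection{Contribution}
Our results are expressed through the function
\begin{equation}\label{eq:theta}
\theta(\rho,b)=\frac{2}{1+\rho-b\rho+\sqrt{(1+\rho-b\rho)^2+4b\rho}} .
\end{equation}

First, we show that \eqref{eq:old} holds, for a new algorithm, with $\alpha_0$ replaced by $(1-\epsilon)(1-1/m)\,\theta(\rho,m/k)$ (Theorem~\ref{thm:alg}). The bound is non-asymptotic, and no node is sampled twice. For $m\ge4$ and small $\epsilon$ it exceeds \eqref{eq:greedy} at every SNR. At $m=k$ it decays like $\rho^{-1/2}$ instead of $\rho^{-1}$, and for $m\ge bk$ with $b>1$ it does not tend to zero. For fixed $\rho$ and $\epsilon$ the running time is $\tilde O(Nk^2)$.

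Second, we show that $\theta(\rho,b)$ is optimal for every $\rho>0$ and $b\ge1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}). The main difficulty is that a hard instance must have bandwidth at most $m/b$, whereas the natural reduction needs many more dimensions than samples. We compress the instance by a Gaussian projection. The projection preserves the good solutions and changes the value of all other solutions according to the Marchenko--Pastur law. The equation that results is the same one that governs the rounding step.

\subsection{Organization}
Section~\ref{sec:pre} fixes the model and lists the results we quote. Section~\ref{sec:main} presents the algorithm, its cost and the two theorems. Section~\ref{sec:num} compares the guarantees numerically, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
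\subsection{Notations}
Matrices and vectors are bold, and sets are calligraphic. We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The vectors $\e_j$ form the standard basis, $\one_\S$ is the indicator of $\S$, and $\G_\S$ is the principal submatrix of $\G$ indexed by $\S$. We put $z^\S=\prod_{j\in\S}z_j$, $(t)_+=\max\{t,0\}$ and $\phi(t)=t/(1+t)$. The function $\phi$ acts on a symmetric matrix through its eigenvalues.

\subsection{Spectrally sparse graph signals}
The model is that of \cite{hashemi}. The signal is $\x=\U\bar\x$, where $\U\in\R^{N\times k}$ has rows $\u_j^\top$ and orthonormal columns. These columns are eigenvectors of a real weighted adjacency matrix. The vector $\bar\x$ has mean zero and covariance $\W\succ0$. Node $j$ is observed in independent noise of variance $\sigma_j^2>0$. Put
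\[
\a_j=\W^{1/2}\u_j/\sigma_j,\qquad \rho=\max_j\|\a_j\|^2,\qquad \M(\w)=\sum_jw_j\a_j\a_j^\top,\qquad \M_\S=\M(\one_\S).
\]
Thus $\|\a_j\|^2$ is the ratio of signal variance to noise variance at node $j$. The error of the best linear estimator and the reduction in error are
\[
\mse(\S)=\Tr\big(\W(\I+\M_\S)^{-1}\big),\qquad f(\S)=\Tr(\W)-\mse(\S)=\Tr\big(\W\phi(\M_\S)\big).
\]
The set $\O$ maximizes $f$ subject to $|\S|\le m$. For $k=1$ it consists of the $m$ nodes of largest SNR, so we assume $2\le k\le m\le N$.

\begin{definition}[\textbf{Threshold function}]
For $\rho,b>0$, let $\theta(\rho,b)$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:mp}
\theta+\frac{\rho\theta}{1+b\rho\theta}=1 .
\end{equation}
\end{definition}
Solving the quadratic gives \eqref{eq:theta}. From \eqref{eq:mp}, $\theta$ decreases in $\rho$, increases in $b$, and exceeds both $1/(1+\rho)$ and $1-1/b$. At critical sampling, $\theta(\rho,1)=2/(1+\sqrt{1+4\rho})$.

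\subsection{Results used from the literature}
\begin{fact}[\cite{darroch}]\label{f:darroch}
A sum $X$ of independent Bernoulli variables has a unimodal distribution, and each mode is $\lfloor\E X\rfloor$ or $\lceil\E X\rceil$. In particular, $\E X\le m-1$ implies $\Pr\{X=m\}\le\Pr\{X=m-1\}$.
\end{fact}

\begin{fact}[\cite{aor,alovv}]\label{f:mix}
Let $\Lb\succ0$ and let $\nu(\S)\propto\det\Lb_\S$ on sets of size $m$. Consider the walk that deletes a uniformly random element, leaving $\S'$, and then adds $j\notin\S'$ with probability proportional to $\nu(\S'\cup\{j\})$. From any starting set, it is within total variation distance $\delta$ of $\nu$ after $O(m\log(m/\delta))$ steps.
\end{fact}

A \emph{label cover} instance is a biregular bipartite graph together with a map $\pi_e:\mathcal A\to\mathcal A'$ for each edge $e$. A labeling gives each left vertex an element of $\mathcal A$ and each right vertex an element of $\mathcal A'$. It satisfies $e$ if $\pi_e$ maps the left label to the right label. The \emph{value} of the instance is the largest fraction of edges that one labeling satisfies.

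\begin{fact}[\cite{almss,raz,feige}]\label{f:lc}
For every $\delta>0$ there are finite alphabets $\mathcal A,\mathcal A'$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$.
\end{fact}

\begin{fact}[\cite{blm}]\label{f:gauss}
An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2L^2)}$.
\end{fact}

\section{Bayesian Sampling of Graph Signals}\label{sec:main}
Throughout this section, $\epsilon\in(0,1)$ and
\begin{equation}\label{eq:alpha}
\alpha=\Big(1-\frac1m\Big)\,\theta\Big(\rho,\frac{m-1}{k-1}\Big)\ \ge\ \Big(1-\frac1m\Big)\,\theta\Big(\rho,\frac mk\Big).
\end{equation}
Our benchmark is the optimal set with every noise variance multiplied by $1/\alpha$. Accordingly, define
\[
F(\w)=\Tr\big(\W\phi(\alpha\M(\w))\big),\qquad F^*=\max\Big\{F(\w):\w\in[0,1]^N,\ \sum_jw_j\le m\Big\}.
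\]
The function $F$ is concave and $F(\mathbf 0)=0$. Since $\phi(\alpha t)\ge\alpha\phi(t)$,
\begin{equation}\label{eq:Fstar}
F^*\ge F(\one_\O)\ge\alpha f(\O).
\end{equation}

\subsection{Relax-and-exchange selection sampling}
The algorithm first maximizes $F$ approximately and then turns the weights into a set.

For the first stage we use the group-lasso form of Bayesian A-optimal design \cite{sagnol}. Node $j$ carries a block $\v_j=(\bb_j,w_j)\in\R^k\times\R$. For a penalty parameter $\kappa>0$, let $\Phi(\v)=\Psi(\v)+\sum_j\psi(\v_j)$, where
\[
\Psi(\v)=\Big\|\W^{1/2}-\sum_j\a_j\bb_j^\top\Big\|_F^2+\kappa\Big(\sum_jw_j-m\Big)_+^2,\qquad \psi(\bb,w)=\frac{\|\bb\|^2}{\alpha w}\quad(0<w\le1).
\]
We set $\psi(\mathbf 0,0)=0$ and $\psi=+\infty$ at all remaining points, so that $\psi$ is closed and convex. Write $\|\v_j\|_*^2=\rho\|\bb_j\|^2+\kappa w_j^2$. A \emph{coordinate step} draws $j$ uniformly and replaces $\v_j$ by
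\begin{equation}\label{eq:step}
\v_j^+=\arg\min_{\v'}\ \langle\nabla_j\Psi(\v),\v'-\v_j\rangle+\|\v'-\v_j\|_*^2+\psi(\v').
\end{equation}
The second stage is the walk of Fact~\ref{f:mix}. The whole procedure is Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Relax-and-Exchange Graph Sampling}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\U$, $\W$, the noise variances, $m$, $\epsilon$.
\STATE Compute the $\a_j$, $\rho$, $\alpha$ and $F_1=\max_jF(\e_j)$. Set $T=\lceil4N(1+\rho+2/(\epsilon m))/\epsilon\rceil$.
\FOR{$i=0,\dots,\lceil\log_2(m(1+\rho))\rceil$}
\STATE Set $\kappa=2^iF_1/(\epsilon m^2)$ and make $T$ coordinate steps \eqref{eq:step} from $\v=\mathbf 0$.
\STATE Record the weights $\w/\max\{1,\sum_jw_j/m\}$.
\ENDFOR
\STATE Let $\hat\w$ be the recorded vector with the largest $F$. If its support has at most $m$ nodes, return the support.
\STATE Set $z_j=\alpha\hat w_j/(1-\alpha\hat w_j)$ and let $\S$ be any $m$ nodes of the support.
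\FOR{$O(m\log(m/(\epsilon\alpha)))$ steps}
\STATE Delete a uniformly random node from $\S$.
\STATE Add a node $j\notin\S$ with probability proportional to $z_j\big(1+\a_j^\top(\I+\M_\S)^{-1}\a_j\big)$.
\ENDFOR
\RETURN $\S$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:relax}
The vector $\hat\w$ is feasible for the problem defining $F^*$, and $\E[F(\hat\w)]\ge(1-\epsilon/2)F^*$.
\end{proposition}
\begin{proof}
See Appendix~\ref{a:relax}.
\end{proof}

The next statement explains why $\alpha$ is the right scaling.

\begin{proposition}\label{p:round}
Let $\p\in[0,1)^N$ have more than $m$ nonzero entries and satisfy $\sum_jp_j\le\alpha m$. Put $z_j=p_j/(1-p_j)$, and let $\nu(\S)\propto z^\S\det(\I+\M_\S)$ on sets of size exactly $m$. Then
\[
\E_{\S\sim\nu}\big[(\I+\M_\S)^{-1}\big]\preceq\big(\I+\M(\p)\big)^{-1}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{a:round}.
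\end{proof}

Without the constraint on $|\S|$, the corresponding identity and the bound on the expected size are due to \cite{dlm}. Proposition~\ref{p:round} enforces the size at the cost of the factor $1-1/m$ in \eqref{eq:alpha}.

\subsection{Complexity analysis}
We count real arithmetic operations, including roots of cubics. The notation $\tilde O$ hides logarithms of $N$, $1+\rho$ and $1/\epsilon$. Step 2 costs $O(Nk^2)$, as does each evaluation of $F$.

If we store $\sum_jw_j$ and the $k\times k$ residual in $\Psi$, a coordinate step costs $O(k^2)$. Indeed, after completing squares, \eqref{eq:step} minimizes $\rho\|\bb-\tilde\bb\|^2+\kappa(w-\tilde w)^2+\psi(\bb,w)$ for a known point $(\tilde\bb,\tilde w)$. The best $\bb$ is $\phi(\alpha\rho w)\tilde\bb$. What remains is the convex function $\rho\|\tilde\bb\|^2/(1+\alpha\rho w)+\kappa(w-\tilde w)^2$ on $[0,1]$, whose stationary point solves a cubic.

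In the second stage we maintain $(\I+\M_\S)^{-1}$ by rank-one updates. To add a node, we propose $j\notin\S$ with probability proportional to $z_j$, using a binary tree of partial sums. We accept with probability $(1+\a_j^\top(\I+\M_\S)^{-1}\a_j)/(1+\rho)$, which lies in $[1/(1+\rho),1]$. A step of the walk therefore has expected cost $O((1+\rho)(k^2+\log N))$. Since $\alpha\ge1/(2+2\rho)$, the expected total cost is
\begin{equation}\label{eq:time}
\tilde O\Big(\frac{Nk^2}{\epsilon}\Big(1+\rho+\frac1{\epsilon m}\Big)\Big).
\end{equation}

\subsection{Theoretical analysis}
\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} runs in expected time \eqref{eq:time} and returns a set $\S$ of at most $m$ nodes with $\E[f(\S)]\ge(1-\epsilon)F^*$. Consequently, with $\alpha$ as in \eqref{eq:alpha} and $\alpha_\epsilon=(1-\epsilon)\alpha$,
\begin{align}
\E[\mse(\S)]&\le\alpha_\epsilon\mse(\O)+(1-\alpha_\epsilon)\Tr(\W),\label{eq:new}\\
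\E[\mse(\S)]&\le\big(1/\alpha+\epsilon(1+m\rho)\big)\mse(\O).\label{eq:mult}
\end{align}
\end{theorem}
\begin{proof}
Condition on $\hat\w$. If its support is returned, then $\M_\S\succeq\alpha\M(\hat\w)$, and so $f(\S)\ge F(\hat\w)$.

Otherwise, apply Proposition~\ref{p:round} with $\p=\alpha\hat\w$ to get $\E_\nu[f]\ge F(\hat\w)$. On the support of $\hat\w$, let $\G$ be the Gram matrix of the $\a_j$ and let $\Z=\mathrm{diag}(z_j)$. Then $\nu(\S)\propto\det\Lb_\S$ for $\Lb=\Z^{1/2}(\I+\G)\Z^{1/2}$. By the matrix determinant lemma, steps 10 and 11 are the walk of Fact~\ref{f:mix}. We run it to distance $\epsilon\alpha/2$. Because $0\le f\le f(\O)$ on sets of size $m$, this loses at most $\epsilon\alpha f(\O)/2\le\epsilon F^*/2$.

Proposition~\ref{p:relax} now gives $\E[f(\S)]\ge(1-\epsilon)F^*$, and \eqref{eq:new} follows from \eqref{eq:Fstar}. We also obtain
\[
\E[\mse(\S)]\le\Tr\big(\W(\I+\alpha\M_\O)^{-1}\big)+\epsilon\Tr(\W).
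\]
The first term is at most $\mse(\O)/\alpha$. Since $\M_\O\preceq m\rho\I$, we have $\Tr(\W)\le(1+m\rho)\mse(\O)$. This proves \eqref{eq:mult}.
\end{proof}

\textbf{Remark 1.} For $m\ge4$, $\alpha$ exceeds \eqref{eq:greedy} at every SNR. To see this, let $t=\theta(\rho,1)$ and $\gamma=1/(1+\rho)=t^2/(1-t+t^2)$. Then
\[
1-e^{-\gamma}\le\frac{2\gamma}{2+\gamma}=\frac{2t^2}{2-2t+3t^2}<\frac{3t}{4}\le\alpha,
\]
where the strict inequality is equivalent to $9t^2-14t+6>0$. The curvature bound in \cite[Theorem 4]{hashemi} is at least $(1+\rho)^3$, so the explicit form of \eqref{eq:old} is weaker than \eqref{eq:greedy}. On a particular instance the true curvature may be far below its bound. Running both algorithms and keeping the better set retains both guarantees.

\medskip
Let $\mathcal C(\rho,b)$ be the class of instances with SNR at most $\rho$ at every node and with $m\ge bk$. Theorem~\ref{thm:alg} cannot be improved by a constant on any of these classes.

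\begin{theorem}\label{thm:hard}
Fix $\rho>0$, $b\ge1$ and $\eta>0$, and let $\theta=\theta(\rho,b)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns at most $m$ nodes and guarantees
\[
\E[f(\S)]\ge(\theta+\eta)f(\O)
\]
on all white-noise instances in $\mathcal C(\rho,b)$. The same holds for the guarantee $\E[\mse(\S)]\le\mse(\O)/(\theta+\eta)$.
\end{theorem}
\begin{proof}
Each node measures a weak target plus a strong nuisance term. The nuisance terms of the nodes in a satisfying labeling nearly cancel. If the label cover instance has small value, no set of nodes does better than it would with independent nuisance terms. Projecting the nuisance onto about $m/b$ random directions preserves the cancellation in the first case. In the second case it raises the usable fraction of the information from $1/(1+\rho)$ to at most about $\theta$. Appendix~\ref{a:hard} gives the complete proof.
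\end{proof}

\begin{corollary}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\rho>0$ and $b\ge1$. On $\mathcal C(\rho,b)$, the supremum of the factors attainable for $f$ in randomized polynomial time is $\theta(\rho,b)$. The infimum of the factors attainable for the MSE is $1/\theta(\rho,b)$.
\end{corollary}
\begin{proof}
Given $\eta>0$, use exhaustive search if $m\le1/\eta$. Otherwise use Theorem~\ref{thm:alg} with $\epsilon=\eta/(1+m\rho)$, noting that $\alpha\ge(1-\eta)\theta(\rho,b)$. Theorem~\ref{thm:hard} gives the converse.
\end{proof}

\section{Numerical Examples}\label{sec:num}
Table~\ref{tab} evaluates the formulas \eqref{eq:greedy} and \eqref{eq:theta}. For a finite budget, Theorem~\ref{thm:alg} guarantees the entries of the last three rows multiplied by $(1-\epsilon)(1-1/m)$. At an SNR of 20 dB and twofold oversampling, the guaranteed share of the optimal error reduction rises from about one percent to about one half.

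\begin{table}[h]\centering
\caption{Guaranteed fraction of the optimal MSE reduction.}\label{tab}
\begin{tabular}{@{}lcccc@{}}\toprule
&$\rho=0.1$&$\rho=1$&$\rho=10$&$\rho=100$\\\midrule
Greedy bound \eqref{eq:greedy}&0.597&0.393&0.087&0.010\\
$\theta(\rho,1)$&0.916&0.618&0.270&0.095\\
$\theta(\rho,2)$&0.922&0.707&0.542&0.505\\
$\theta(\rho,4)$&0.932&0.809&0.758&0.751\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
The approximability of Bayesian graph signal sampling at SNR $\rho$ and oversampling ratio $b$ is governed by the single equation \eqref{eq:mp}. A convex relaxation followed by random exchanges approaches its root, and no efficient algorithm exceeds it unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Two questions remain open. Our running time depends polynomially on $\rho$ and $1/\epsilon$, whereas that of \cite{hashemi} has only the factor $\log(1/\epsilon)$. Also, our hard instances are dense graphs with signed weights, so sparse or geometric graphs may allow better factors.

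\appendix
\section{Proof of Proposition \ref{p:relax}}\label{a:relax}
Feasibility is ensured by step 5. Since $\phi(t)\le t$ and $F(\e_j)=\alpha\a_j^\top\W\a_j/(1+\alpha\|\a_j\|^2)$, we have $F_1\le F^*\le m(1+\rho)F_1$. Hence one of the runs has $F^*\le\epsilon m^2\kappa\le2F^*$. It suffices to analyze that run.

For $\w\in[0,1]^N$ put $\mathbf C=(\I+\alpha\M(\w))^{-1}$. The ridge regression identity gives
\begin{equation}\label{eq:ridge}
\min_{\bb}\ \Big\|\W^{1/2}-\sum_j\a_j\bb_j^\top\Big\|_F^2+\sum_j\psi(\bb_j,w_j)=\Tr(\W\mathbf C)=\Tr(\W)-F(\w),
\end{equation}
with minimizer $\bb_j=\alpha w_j\W^{1/2}\mathbf C\a_j$. At this minimizer,
\[
\sum_j\|\bb_j\|^2\le\sum_j\psi(\bb_j,w_j)=\Tr\big(\W(\mathbf C-\mathbf C^2)\big)\le F(\w).
\]
Let $\v^*$ consist of weights attaining $F^*$ and the corresponding minimizer. Summing $\|\cdot\|_*^2$ over the blocks, we obtain
\[
\Phi(\mathbf 0)-\Phi(\v^*)=F^*,\qquad \|\v^*\|_*^2\le\rho F^*+\kappa m\le\Big(\rho+\frac2{\epsilon m}\Big)F^*.
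\]

We now follow the standard analysis of randomized coordinate descent \cite{rt}. Changing block $j$ by $\mathbf h$ increases $\Psi$ by at most $\langle\nabla_j\Psi,\mathbf h\rangle+\|\mathbf h\|_*^2$. In particular, a coordinate step never increases $\Phi$. By strong convexity, the objective in \eqref{eq:step} at $\v_j^*$ exceeds its minimum by at least $\|\v_j^*-\v_j^+\|_*^2$. Combining these two observations,
\[
\Phi(\v^+)+\|\v^+-\v^*\|_*^2\le\Phi(\v)+\|\v-\v^*\|_*^2+\langle\nabla_j\Psi(\v),\v_j^*-\v_j\rangle+\psi(\v_j^*)-\psi(\v_j).
\]
By convexity of $\Psi$, the average over $j$ of the last three terms is at most $(\Phi(\v^*)-\Phi(\v))/N$. Sum over the $T$ steps and use that $\Phi$ is nonincreasing. The final iterate $\v$ then satisfies
\[
\Big(1+\frac TN\Big)\big(\E[\Phi(\v)]-\Phi(\v^*)\big)\le\Big(1+\rho+\frac2{\epsilon m}\Big)F^*.
\]
Thus $\Tr(\W)-\E[\Phi(\v)]\ge(1-\epsilon/4)F^*$.

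Let $\w$ be the final weights and $t=(\sum_jw_j/m-1)_+$, so that the recorded vector is $\w'=\w/(1+t)$. Concavity gives $F(\w)\le(1+t)F(\w')\le F(\w')+tF^*$. By \eqref{eq:ridge}, $F(\w)\ge\Tr(\W)-\Phi(\v)+\kappa m^2t^2$. Finally,
\[
tF^*-\kappa m^2t^2\le\frac{(F^*)^2}{4\kappa m^2}\le\frac{\epsilon F^*}{4}.
\]
Hence $\E[F(\w')]\ge(1-\epsilon/2)F^*$. \qed

\section{Proof of Proposition \ref{p:round}}\label{a:round}
Discard the nodes with $p_j=0$, and fix a unit vector $\e\in\R^k$. Let $\a_j'$ be the projection of $\a_j$ onto the $(k-1)$-dimensional space $\e^\perp$, and define $\M'$ from the $\a_j'$ on that space. By Cramer's rule, for all nonnegative weights,
\begin{equation}\label{eq:cramer}
\e^\top(\I+\M(\w))^{-1}\e=\frac{\det(\I+\M'(\w))}{\det(\I+\M(\w))}.
\end{equation}
Let $\G$ and $\G'$ be the Gram matrices of the two families, and let $\Z=\mathrm{diag}(z_j)$. Put $\Lb=\Z^{1/2}(\I+\G)\Z^{1/2}$ and $\Lb'=\Z^{1/2}(\I+\G')\Z^{1/2}$. Expanding in principal minors, define
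\begin{align*}
P(y)&=\det(\I+y\Lb)=\sum_\S y^{|\S|}z^\S\det(\I+\M_\S),\\
Q(y)&=\det(\I+y\Lb')=\sum_\S y^{|\S|}z^\S\det(\I+\M'_\S).
\end{align*}
Factoring out $\I+y\Z$ shows that, with $p_j(y)=\phi(yz_j)$,
\begin{equation}\label{eq:factor}
Q(y)=\det\big(\I+\M'(\p(y))\big)\prod_j(1+yz_j),
\end{equation}
and likewise for $P$. Note that $\p(1)=\p$. Let $P_m$ and $Q_m$ be the coefficients of $y^m$. By \eqref{eq:cramer},
\[
\E_\nu\big[\e^\top(\I+\M_\S)^{-1}\e\big]=\frac{Q_m}{P_m},\qquad \e^\top(\I+\M(\p))^{-1}\e=\frac{Q(1)}{P(1)}.
\]
It therefore suffices to prove $P_m/Q_m\ge P(1)/Q(1)$.

Let $\lambda_i>0$ be the eigenvalues of $\Lb'$. Take the logarithmic derivative of \eqref{eq:factor} at $y=1$, where $p_j'(1)=p_j(1-p_j)\le p_j$. This gives
\[
\sum_i\phi(\lambda_i)\le\sum_jp_j+\Tr\phi(\M'(\p))\le\alpha m+(k-1)\,\phi\Big(\frac{\rho\alpha m}{k-1}\Big)=m-1 .
\]
The second inequality is Jensen's inequality with $\Tr\M'(\p)\le\rho\alpha m$. The equality is \eqref{eq:mp} with $b=(m-1)/(k-1)$ and $\theta=\alpha m/(m-1)$.

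Let $E_t^{(i)}$ be the elementary symmetric polynomial of degree $t$ in the eigenvalues other than $\lambda_i$. As a function of $t$, it is proportional to the distribution of a sum of independent Bernoulli variables with parameters $\phi(\lambda_l)$, $l\ne i$. Fact~\ref{f:darroch} gives $E_m^{(i)}\le E_{m-1}^{(i)}$. Hence
\[
Q_m=E_m^{(i)}+\lambda_iE_{m-1}^{(i)}\le(1+\lambda_i)E_{m-1}^{(i)}.
\]
Now $\Lb=\Lb'+\mathbf h\mathbf h^\top$, where $\mathbf h$ has entries $\sqrt{z_j}\,\a_j^\top\e$. Let $\tilde h_i$ be the coordinates of $\mathbf h$ in an orthonormal eigenbasis of $\Lb'$. The matrix determinant lemma gives
\[
P(y)=Q(y)\Big(1+\sum_i\frac{\tilde h_i^2\,y}{1+\lambda_iy}\Big).
\]
Extracting the coefficient of $y^m$,
\[
\frac{P_m}{Q_m}=1+\sum_i\tilde h_i^2\,\frac{E_{m-1}^{(i)}}{Q_m}\ge1+\sum_i\frac{\tilde h_i^2}{1+\lambda_i}=\frac{P(1)}{Q(1)} .
\]
Since $\e$ was arbitrary, the proposition follows. \qed

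\section{Proof of Theorem \ref{thm:hard}}\label{a:hard}
We need two lemmas. The first encodes label cover as a cancellation problem with no restriction on the dimension.

\begin{lemma}\label{l:base}
Let $\delta\in(0,1)$. From a label cover instance with $n$ left vertices, one can construct in polynomial time $N_0=n|\mathcal A|$ vectors $\g_j$ with $\|\g_j\|^2\le1+\delta$. They span a space of dimension at least $n$ and have the following properties.
\begin{enumerate}
\item[(i)] If the value is $1$, some $n$ of the vectors have a sum of squared norm $\delta n$.
\item[(ii)] If the value is at most $\delta^4$, then for every index set $\S$ and every $s\ge0$, the matrix $\mathbf V$ with rows $\g_j^\top$, $j\in\S$, satisfies
\[
\one^\top(\I+s\mathbf V\mathbf V^\top)^{-1}\one\le\frac{|\S|}{1+s}+\delta(|\S|+n).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D$ and $D'$ be the left and right degrees. Introduce a coordinate $(e,\ell')$ for each edge $e$ and each label $\ell'\in\mathcal A'$. For a right vertex $v'$, the \emph{block} $(v',\ell')$ consists of the $D'$ coordinates $(e,\ell')$ with $e$ incident to $v'$. Let $\mathbf P$ be the orthogonal projection that subtracts the mean within every block.

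The indices $j$ are the pairs $(v,\ell)$ of a left vertex and a label in $\mathcal A$. Let $\boldsymbol\chi_j$ equal $D^{-1/2}$ on the $D$ coordinates $(e,\pi_e(\ell))$ with $e$ incident to $v$, and zero elsewhere. Define
\[
\g_j=\big(\mathbf P\boldsymbol\chi_j,\ \sqrt\delta\,\e_v\big),\qquad\e_v\in\R^n.
\]
The claims on the norms and the dimension are immediate. For the $n$ pairs of a satisfying labeling, $\sum_j\boldsymbol\chi_j$ is constant on every block, so $\mathbf P$ annihilates it. This proves (i).

For (ii), call a left vertex, and each of its pairs in $\S$, \emph{heavy} if it has more than $1/\delta$ pairs in $\S$. Call it \emph{light} otherwise. Let $\mathcal X$ be the union of the supports of $\boldsymbol\chi_j$ over the light pairs $j\in\S$. Call a block \emph{crowded} if more than $\delta D'$ of its coordinates lie in $\mathcal X$. For a light pair $j$, let $c_j$ be the fraction of the support of $\boldsymbol\chi_j$ that lies in crowded blocks. Put $c_j=0$ for heavy pairs.

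Each edge contributes at most $1/\delta$ coordinates to $\mathcal X$, so each right vertex has at most $\delta^{-2}$ crowded blocks. Label each light vertex by a uniformly random one of its pairs in $\S$, and each right vertex by a uniformly random one of its crowded blocks. Label vertices with no such choice arbitrarily. The expected number of satisfied edges is at least $\delta^3D\sum_jc_j$ and at most $\delta^4nD$. Therefore $\sum_jc_j\le\delta n$.

Define $\boldsymbol\omega=(\boldsymbol\omega_1,\boldsymbol\omega_2)$ as follows. The vector $\boldsymbol\omega_1$ equals $D^{-1/2}$ on the coordinates of $\mathcal X$ outside crowded blocks, and $\boldsymbol\omega_2$ equals $\delta^{-1/2}$ on the heavy vertices. All other entries are zero. Then $\|\boldsymbol\omega_1\|^2$ is at most the number of light pairs and $\|\boldsymbol\omega_2\|^2$ is at most the number of heavy pairs. Hence $\|\boldsymbol\omega\|^2\le|\S|$.

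The vector $D^{1/2}\mathbf P\boldsymbol\omega_1$ vanishes on crowded blocks. On the other blocks, its entries lie in $[1-\delta,1]$ on $\mathcal X$ and in $[-\delta,0]$ off $\mathcal X$. The support of a heavy pair misses $\mathcal X$, because an edge determines its left endpoint. It follows that $\langle\g_j,\boldsymbol\omega\rangle\in[(1-\delta)(1-c_j),1]$ for every $j\in\S$, heavy or light. So the numbers $\varepsilon_j=1-\langle\g_j,\boldsymbol\omega\rangle$ lie in $[0,1]$ and sum to at most $\delta(|\S|+n)$.

The case $s=0$ is trivial. For $s>0$,
\[
\one^\top(\I+s\mathbf V\mathbf V^\top)^{-1}\one=\min_{\y}\ \|\one-\mathbf V\y\|^2+\|\y\|^2/s .
\]
Take $\y=t\boldsymbol\omega$ with $t=\phi(s)$, and use $(1-t+t\varepsilon_j)^2\le(1-t)^2+\varepsilon_j$. The minimum is then at most $|\S|\big((1-t)^2+t^2/s\big)+\sum_j\varepsilon_j$. Since $(1-t)^2+t^2/s=1/(1+s)$, this proves (ii).
\end{proof}

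The second lemma is a quantitative form of the Marchenko--Pastur law \cite{mp}. We prove it by the usual method of Gaussian integration by parts \cite{ps}.

\begin{lemma}\label{l:mp}
Let $\G\succeq0$ have order at most $m$, diagonal entries at most $\rho$, and norm at most $\Lambda$. Let $\Y$ have $d$ independent $\mathcal N(\mathbf 0,\G/d)$ columns. Put $\Rb=(\I+\Y\Y^\top)^{-1}$ and $\xi=\Lambda\big(\sqrt{m\Lambda/d^3}+1/d\big)$. Then there is $\bar s\in[0,1]$ with
\[
\big\|\E\Rb-(\I+\bar s\G)^{-1}\big\|\le\xi,\qquad\frac1{1+\bar s\rho}\le\theta\Big(\rho,\frac md\Big)+\frac{\rho m\xi}d .
\]
Moreover, for symmetric $\B$, the variable $\Tr(\B\Rb)$ exceeds its mean by more than $t$ with probability at most $\exp\big(-t^2d/(2\Lambda\|\B\|_F^2)\big)$.
\end{lemma}
\begin{proof}
Write $\Y=\G^{1/2}\mathbf X/\sqrt d$ with $\mathbf X$ standard Gaussian. The gradient of $\Tr(\B\Rb)$ with respect to $\mathbf X$ is $-2\G^{1/2}\Rb\B\Rb\Y/\sqrt d$. Since $\|\Rb\|\le1$ and $\|\Rb\Y\|\le1/2$, the function is $\|\B\|_F\sqrt{\Lambda/d}$-Lipschitz. Fact~\ref{f:gauss} gives the tail bound.

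Let $s=1-\Tr(\I-\Rb)/d$, which lies in $[0,1]$ because $\I-\Rb$ has rank at most $d$. Let $\bar s=\E s$. Fact~\ref{f:gauss} with $\B=\I/d$ shows that $s$ has variance at most $m\Lambda/d^3$.

For a column $\y$ of $\Y$, the Jacobian of $\y\mapsto\Rb\y$ is $\Rb-(\y^\top\Rb\y)\Rb-\Rb\y\y^\top\Rb$. Apply Gaussian integration by parts to each term of $\I-\Rb=\sum_\y\Rb\y\y^\top$. This yields
\[
\I-\E\Rb=\E\big[s\Rb-(\Rb-\Rb^2)/d\big]\G .
\]
Equivalently,
\[
(\E\Rb)(\I+\bar s\G)=\I+\E\big[(\bar s-s)\Rb+(\Rb-\Rb^2)/d\big]\G .
\]
The last term has norm at most $\xi$. Multiplying by $(\I+\bar s\G)^{-1}$ proves the first bound.

Taking traces in that bound and applying Jensen's inequality,
\[
1-\bar s\le\frac{\Tr\phi(\bar s\G)+m\xi}{d}\le\frac md\,\phi(\bar s\rho)+\frac{m\xi}d .
\]
Let $s_0\in(0,1)$ solve $s_0+(m/d)\phi(s_0\rho)=1$. The left side has slope at least one in $s_0$, so $\bar s\ge s_0-m\xi/d$. The number $t_0=1/(1+s_0\rho)$ satisfies $(1-t_0)/t_0=\rho\big(1-(m/d)(1-t_0)\big)$. This rearranges to \eqref{eq:mp} with $b=m/d$, so $t_0=\theta(\rho,m/d)$. Since $s\mapsto1/(1+s\rho)$ is decreasing and $\rho$-Lipschitz on $[0,\infty)$, the second bound follows.
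\end{proof}

\paragraph{The instance.}
Fix constants $\mu>0$ and $\delta\in(0,1)$, to be chosen at the end. Start from an instance of Fact~\ref{f:lc} with soundness $\delta^4$. By taking disjoint copies we may assume that $n$ is large, and $o(1)$ refers to $n\to\infty$. With $\g_j$ and $N_0$ from Lemma~\ref{l:base}, set
\[
r=N_0^3,\quad m=rn,\quad k=\lfloor m/b\rfloor,\quad d=k-r,\quad \tau^2=\mu/n,\quad\rho_1=\rho/(1+2\delta).
\]
Then $m\ge bk$ and $m/d\to b$. Let $\boldsymbol\Pi$ be a matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries. We create two kinds of nodes, with vectors in $\R^r\times\R^d$.
\begin{itemize}
\item For each $i\le r$ and each index $j$, there is a \emph{main} node with vector $\big(\tau\e_i,\ \sqrt{\rho_1}\,\boldsymbol\Pi(\e_i\otimes\g_j)\big)$.
\item For each $i\le r$, there are $K=\lceil\rho rN_0/(\delta\tau^2)\rceil$ \emph{auxiliary} nodes with vector $(\sqrt\delta\,\tau\e_i,\mathbf 0)$.
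\end{itemize}
Let $\mathbf H$ have these vectors as rows. The vectors $\e_i\otimes\g_j$ span at least $m\ge d$ dimensions, so $\mathbf H$ has rank $k$ almost surely. Put $\W=\mathbf H^\top\mathbf H$, $\U=\mathbf H\W^{-1/2}$ and $\sigma_j=1$. Then the columns of $\U$ are orthonormal eigenvectors of the symmetric adjacency matrix $\U\U^\top$, and the $\a_j$ are the rows of $\mathbf H$. The instance has polynomial size.

By a chi-square tail bound and a union bound, with probability $1-o(1)$ every main node has SNR at most $\mu/n+\rho_1(1+\delta)(1+o(1))\le\rho$. On this event the instance lies in $\mathcal C(\rho,b)$.

\paragraph{Reduction to the first $r$ coordinates.}
Let $\mathbf E$ be the projection onto the first $r$ coordinates, and let $\omega=K\delta\tau^2$. Then $\W=\omega\mathbf E+\W_0$, where $\W_0\succeq0$ comes from the main nodes and $\Tr\W_0\le\rho rN_0\le\omega$. Put $\mathcal D(\S)=\Tr(\mathbf E(\I+\M_\S)^{-1})/r$. For every $\S$,
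\begin{equation}\label{eq:D}
\Big|\frac{\mse(\S)}{\omega r}-\mathcal D(\S)\Big|\le\frac1r,\qquad\Big|\frac{f(\S)}{\omega r}-\big(1-\mathcal D(\S)\big)\Big|\le\frac1r .
\end{equation}
Let $[\T\ \ \Y]$ be the matrix whose rows are the vectors of the main nodes in $\S$, split after column $r$. Let $\Rb=(\I+\Y\Y^\top)^{-1}$. Taking a Schur complement,
\[
\mathcal D(\S)=\frac1r\Tr\big((\I+\mathbf J)^{-1}\big),\qquad\mathbf J=\T^\top\Rb\T+\mathbf J_0 .
\]
Here $\mathbf J_0\succeq0$ is the contribution of the auxiliary nodes in $\S$, and $\Tr\mathbf J_0\le\delta\tau^2m$ when $|\S|\le m$.

\paragraph{Value one.}
For every $i\le r$, select the $n$ main nodes given by Lemma~\ref{l:base}(i). Then $|\S|=m$ and $\T^\top\T=\mu\I$. The matrix $\boldsymbol\Xi=\mu\I-\mathbf J=\T^\top(\I-\Rb)\T$ has eigenvalues in $[0,\mu]$. Since $\I-\Rb\preceq\Y\Y^\top$, its trace is at most $\|\Y^\top\T\|_F^2$.

The columns of $\Y^\top\T$ are $\tau\sqrt{\rho_1}$ times the images under $\boldsymbol\Pi$ of $r$ orthogonal vectors of squared norm $\delta n$. So $\|\Y^\top\T\|_F^2$ is distributed as $\mu\rho_1\delta\,\chi^2_{rd}/d$, and it is at most $2\mu\rho\delta r$ with probability $1-o(1)$. Using $1/(1+\mu-t)\le(1+t)/(1+\mu)$ for $t\in[0,\mu]$, we get
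\begin{equation}\label{eq:yes}
\mathcal D(\S)\le\frac{1+2\mu\rho\delta}{1+\mu}.
\end{equation}

\paragraph{Value at most $\delta^4$.}
Fix a set of at most $m$ main nodes, and let $\S_i$ be its part with first index $i$. The columns of $\Y$ are independent $\mathcal N(\mathbf 0,\G/d)$ vectors, where $\G$ is $\rho_1$ times the Gram matrix of the selected vectors $\e_i\otimes\g_j$. This matrix is block diagonal with blocks of order at most $N_0$, and its diagonal entries are at most $\rho$. So Lemma~\ref{l:mp} applies with $\Lambda=\rho N_0$ and $\xi=o(1)$.

We have $\T\T^\top=\tau^2\B$ with $\B=\sum_i\one_{\S_i}\one_{\S_i}^\top$. Here $\Tr\B\le m$ and $\|\B\|_F^2=\sum_i|\S_i|^2\le N_0m$. Apply Lemma~\ref{l:base}(ii) to each block with $s=\bar s\rho_1$. Since $1/(1+\bar s\rho_1)\le1/(1+\bar s\rho)+2\delta$,
\[
\E[\Tr(\B\Rb)]\le\sum_{i=1}^r\Big(\frac{|\S_i|}{1+\bar s\rho_1}+\delta(|\S_i|+n)\Big)+\xi m\le m\big(\theta+4\delta+o(1)\big),
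\]
uniformly over the chosen set.

The probability that $\Tr(\B\Rb)$ exceeds its mean by more than $\delta m$ is at most $\exp(-\delta^2md/(2\rho N_0^2))$. There are at most $(rN_0+1)^m=\exp(O(m\log N_0))$ sets, and $d\ge N_0^3$ for large $n$. By a union bound, with probability $1-o(1)$ every set $\S$ of at most $m$ nodes has
\[
\Tr\mathbf J\le\tau^2m(\theta+7\delta)=\mu r(\theta+7\delta).
\]
Convexity of $t\mapsto1/(1+t)$ then gives, for all these sets,
\begin{equation}\label{eq:no}
\mathcal D(\S)\ge\frac1{1+\mu(\theta+7\delta)} .
\end{equation}

\paragraph{The gap.}
Combine \eqref{eq:D}, \eqref{eq:yes} and \eqref{eq:no}, and let $n\to\infty$ and then $\delta\to0$. The upper bound on $f(\O)$ in the second case, divided by the lower bound in the first, tends to $\theta(1+\mu)/(1+\mu\theta)$. This tends to $\theta$ as $\mu\to0$. The upper bound on $\mse(\O)$ in the first case, divided by the lower bound in the second, tends to $(1+\mu\theta)/(1+\mu)$. This tends to $\theta$ as $\mu\to\infty$.

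For either objective, we can therefore fix $\mu$ and then $\delta$ so that the relevant quotient is below $\theta+\eta/2$ for all large $n$. Rounding the data to polynomially many bits preserves this strict inequality and the SNR bound, which also has slack.

Suppose an algorithm has one of the guarantees in the theorem. For the first guarantee, $f(\S)\le f(\O)$ implies that $f(\S)\ge(\theta+\eta/2)f(\O)$ with probability at least $\eta/2$. For the second, Markov's inequality gives $\mse(\S)\le\mse(\O)/(\theta+\eta/2)$ with probability at least $\eta/(2\theta+2\eta)$. In the case of value one, a constant number of runs thus finds, with probability at least $0.9$, a set better than any that exists in the other case. Evaluating the returned sets decides the problem of Fact~\ref{f:lc} with bounded error, and so $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

\end{document}
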